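# Data-Dependent Estimators Consistent for Arbitrary Processes in Arbitrary Stationary Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $Y_i=m(X_i)+\xi_i$, where $m$ is Lipschitz and $X_1,X_2,\ldots$ is a totally bounded process of arbitrary, unknown law. The noise is independent of the design and stationary with finite variance, but need not be mixing or ergodic. We construct a linear estimator that, for *every* such pair of processes, consistently estimates the difference between $m(X_n)$ and the value of $m$ at a second point drawn from the same conditional law. In dimension $s$ its time-averaged risk is at most $n^{-2/(2+s)}$ up to logarithms, the minimax rate for independent design points in white noise. A slope can be estimated at the parametric rate with no logarithmic loss. We also characterize the individual sequences along which $m$ itself can be estimated. For a binary sequence the only obstacle is eventual periodicity.**

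***Index Terms*—Arbitrary random processes, confounding, Fourier–Stieltjes sequences, minimax estimation, nonparametric regression, stationary noise.**

## I. Introduction

Consider observations $Y_i=m(X_i)+\xi_i$ whose design points $X_i$ come from a random process about which nothing is known. We ask how much of $m$ can be learned when the noise may also have arbitrary dependence, subject only to stationarity. The difficulty is that two independent processes can move in step. For example, let the $X_i\in\{0,1\}$ be independent with $\Pr(X_i=1)=1/2+(-1)^i/4$, and let $\xi_i=(-1)^iZ$ with $Z$ standard normal. The difference of the two group means then tends to $m(1)-m(0)+Z$. In general the shared component is unknown and may be spread over a continuum of frequencies.

Earlier results free one of the two processes by restricting the other. Kulkarni, Posner, and Sandilya [16] proved that data-dependent local averages are consistent for every totally bounded design, and Kulkarni and Posner [15] gave time-averaged rates. Both require conditionally independent noise, as does recent work on adaptive sampling [2]. Universal learning theory [12] has been extended to adversarial responses [3], but its benchmark is the best-fitting function, which in the example above is not $m$.

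In the other direction, Yang [24] showed that under an independent and identically distributed (i.i.d.) design, dependent errors affect the minimax rate only through the mean of $m$; see also [14]. Robinson and Hidalgo [18] obtained root-$n$ slope estimates for stationary regressors and errors with long-range dependence. Very general noise can be handled when the means or assignment probabilities of the design are known [5], [11]. Schur and Peters [21] remove a confounder that is sparse in frequency.

In this correspondence we assume neither a model for the design nor a condition on the noise spectrum. Differences of $m$ between points that the design could have chosen remain estimable, at nearly the i.i.d. rate. Thus stationarity of the noise substitutes for knowledge of the assignment probabilities. The reason is that the signals a stationary noise can hide are Fourier–Stieltjes sequences, and we prove that every such sequence is predictable from its own past.

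Section II formulates the problem. Section III gives an estimator that is minimax within a constant for each individual design. Section IV proves the prediction theorem and deduces consistency for every process. Section V gives rates, and Section VI determines when $m$ itself is estimable.

## II. Formulation

Let $(\mathcal X,\rho)$ be a complete separable metric space with $\rho\le1$, and let $\mathbf X=(X_1,X_2,\ldots)$ be a random process in $\mathcal X$. As in [16], the process is *totally bounded* if its range is almost surely (a.s.) totally bounded. The responses lie in a real separable Hilbert space with norm $|\cdot|$. Lower bounds are stated for real responses.

The *gain* of a weight vector $w\in\mathbb R^n$ is
$$G(w)=\max_\omega\Big|\sum_{k=1}^n w_ke^{ik\omega}\Big|.$$
We make two assumptions, with unknown finite constants $\sigma$ and $L$.

(A1) Almost surely, $E\big[\,|\sum_{k\le n}w_k\xi_k|^2\,\big|\,\mathbf X\big]\le\sigma^2G(w)^2$ for all $n$ and $w$.

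(A2) $|m(u)-m(v)|\le L\rho(u,v)$ for all $u,v$.

By Herglotz's theorem, (A1) holds with $\sigma^2=E|\xi_1|^2$ for every wide-sense stationary noise independent of $\mathbf X$. By Parseval's identity it holds for the noise of [16]. It holds for a sinusoid of bounded amplitude whose frequency and phase depend on $\mathbf X$, and it is preserved under sums. Any fixed concave modulus of continuity can be absorbed into the metric. For instance, the metric $1/\log(e^2/\rho)$ covers all Hölder functions at once.

A constant can be moved between $m$ and the noise, so we first estimate differences. For an estimator $\hat\Delta_n(u,v)$ based on the first $n$ data pairs, put
$$r_n(u,v)=E\big[\,|\hat\Delta_n(u,v)-m(u)+m(v)|^2\,\big|\,\mathbf X\big].$$
Let $p_n$ be the conditional law of $X_n$ given $X_1,\ldots,X_{n-1}$. Given $\mathbf X$, draw points $X_n'\sim p_n$ independently of each other and of the noise. This is the decoupled tangent sequence [6]. Given $\mathcal H_{n-1}=\sigma(X_k,X_k':k<n)$, the points $X_n$ and $X_n'$ are i.i.d. with law $p_n$.

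We call the estimator *consistent* if
$$R_n=r_{n-1}(X_n,X_n')\to0\quad\text{a.s.}$$
In words, it must learn the effect of the point chosen relative to one that could equally have been chosen. It is not told the laws $p_n$. For an i.i.d. design this criterion concerns the usual $L_2$ error modulo constants. For a deterministic design it is vacuous, and that case is settled by Theorems 1 and 6.

We need the norm dual to $G$. For a real sequence $a$, let
$$\|a\|_n=\max\Big\{\sum_{k\le n}w_ka_k:G(w)\le1\Big\},\qquad\|a\|_*=\sup_n\|a\|_n.$$
Then $\|a\|_n$ is nondecreasing in $n$, is at least $|a_k|$ for $k\le n$, and equals $|c|$ for the constant sequence $c$. Note that $G(w)=\max_{\omega,\varphi}\sum w_k\cos(k\omega+\varphi)$. By the bipolar theorem, $\|a\|_n\le1$ if and only if
$$a_k=\int\cos(k\omega+\varphi)\,\nu(d\omega,d\varphi)\tag{1}$$
for all $k\le n$, for some probability measure $\nu$ on $(\mathbb R/2\pi\mathbb Z)^2$. If $\|a\|_*\le1$, weak compactness gives one $\nu$ for all $k\ge1$. Sequences with $\|a\|_*<\infty$ are called *Fourier–Stieltjes sequences*.

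## III. A Data-Dependent Linear Estimator

Let $\mathcal L$ be the set of real 1-Lipschitz functions on $\mathcal X$. The rule of [16] minimizes the sum of a bias term and a noise term over the number of neighbors. We minimize such a sum over all signed weights:
$$J_n(w)=\sup_{f\in\mathcal L}\Big|\sum_{k\le n}w_kf(X_k)-f(u)+f(v)\Big|+G(w).$$
This convex function is finite exactly when $\sum w_k=0$. Let $w$ be its minimizer of least Euclidean norm, a Borel function of $(X_1,\ldots,X_n,u,v)$, and set
$$\hat\Delta_n(u,v)=\sum_{k\le n}w_kY_k.\tag{2}$$
Writing $g(\mathbf X)=(g(X_k))_{k\ge1}$, define
$$\mathcal G_n=\{g\in\mathcal L:\|g(\mathbf X)\|_n\le1\},\qquad d_n(u,v)=\sup_{g\in\mathcal G_n}\big(g(u)-g(v)\big),$$
with $\mathcal G_0=\mathcal L$ and $\mathcal G_\infty=\bigcap_n\mathcal G_n$. The $d_n$ are nonincreasing pseudometrics bounded by $\rho$. The duality below follows the method of optimal recovery [8].

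*Lemma 1:* Suppose (1) holds for $k\le n$, with $\nu$ a positive measure of mass at most one. Let $\xi$ be the centered stationary Gaussian process with covariance $\int\cos(k\omega)\,d\nu$ at lag $k$. Any estimator of $\pm t$ from $(\pm a_k+\xi_k)_{k\le n}$ has mean squared error at least $0.15\,t^2$ for one of the two signs.

*Proof:* By the Cauchy–Schwarz inequality,
$$\Big(\sum w_ka_k\Big)^2\le\int\Big|\sum w_ke^{ik\omega}\Big|^2d\nu=\operatorname{Var}\Big(\sum w_k\xi_k\Big).$$
So $(\xi_k)_{k\le n}$ has the law of $Za+\xi'$, with $Z$ standard normal and $\xi'$ an independent Gaussian vector. The data can therefore be simulated from $\pm1+Z$. Any guess of the sign has average error probability at least $\Pr(Z>1)>0.15$, and an estimate without the correct sign errs by at least $|t|$. □

*Theorem 1:* Under (A1) and (A2), the estimator (2) a.s. satisfies
$$r_n(u,v)\le\max(L,\sigma)^2\,d_n(u,v)^2\quad\text{for all }n,u,v.$$
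Conversely, for any fixed $x_1,\ldots,x_n,u,v$ there is a stationary Gaussian noise of unit variance under which every estimator has $r_n(u,v)\ge d_n(u,v)^2/7$ for some $m\in\mathcal L$.

*Proof:* The inner product of $m$ with any unit vector is $L$-Lipschitz. Minkowski's inequality thus gives $r_n^{1/2}\le\max(L,\sigma)\min J_n$. It suffices to show that $\min J_n\le d$, where $d=d_n(u,v)$.

Let $B$ be the unit ball of $\|\cdot\|_n$. The symmetric convex set
$$C=\{(f(X_1),\ldots,f(X_n),\,f(u)-f(v)):f\in\mathcal L\}$$
is disjoint from $B\times(d,\infty)$. Hence some $(w,t)\ne0$ satisfies
$$ty-w\cdot a\le ty'-w\cdot b\qquad\text{for }(a,y)\in C,\ b\in B,\ y'>d.$$
Letting $y'\to\infty$ shows that $t\ge0$. If $t=0$, taking $a=0$ gives $w=0$, which is excluded. So we may take $t=1$. Since $\max_{b\in B}w\cdot b=G(w)$, the inequality gives $J_n(w)\le d$.

For the converse, choose $g\in\mathcal G_n$ nearly attaining $d$ and apply Lemma 1 to $m=\pm g$. □

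## IV. Consistency for Arbitrary Processes

A *predictor* assigns to each real sequence $a$ values $\hat a_n$ that are Borel functions of $a_1,\ldots,a_{n-1}$. Our predictors use a weighted Rudin–Shapiro recursion [19], of the kind Fournier [10] used for lacunary interpolation. Here its coefficients are driven by the prediction errors. Part ii) below is related in spirit to the almost idempotent theorem of [7].

*Theorem 2:*

i) For every $M>0$ there is a predictor such that $\|a\|_n\le M$ implies
$$\sum_{k\le n}(a_k-\hat a_k)^2<eM^2.$$

ii) Let $0<\epsilon\le1$, $D=\lceil9/\epsilon^2\rceil$, and $h=e^{-\sqrt D}$. There is a predictor with the following property. If $\sup_k|a_k-b_k|\le h$ for some $b$ with $\|b\|_*\le1$, then $|a_n-\hat a_n|\ge\epsilon$ for fewer than $D$ values of $n$. Moreover, for all large $n$, $\hat a_n$ is one fixed linear function of a fixed number of preceding terms.

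*Proof:* Given real numbers $\gamma_n$, define Laurent polynomials by $P_0=0$, $Q_0=1$, and
$$P_n=P_{n-1}+\gamma_nz^nQ_{n-1},\qquad Q_n=Q_{n-1}-\gamma_nz^{-n}P_{n-1}.$$
By induction, for $n\ge1$ the exponents of $P_n$ lie in $[1,n]$, those of $Q_n$ lie in $[1-n,0]$, and $Q_n$ has constant term 1. Write $\langle\sum c_kz^k,a\rangle=\sum c_ka_k$. Then
$$\eta_n:=\langle z^nQ_{n-1},a\rangle=a_n-\hat a_n,$$
where $\hat a_n$ depends only on the $a_k$ and $\gamma_k$ with $k<n$. Any Borel rule for choosing $\gamma_n$ from $\eta_1,\ldots,\eta_n$ therefore defines a predictor.

On $|z|=1$ the cross terms cancel, so
$$|P_n|^2+|Q_n|^2=(1+\gamma_n^2)\big(|P_{n-1}|^2+|Q_{n-1}|^2\big).$$
Also, the sum of the absolute coefficients of the two polynomials grows by a factor of at most $1+|\gamma_n|$ at step $n$. Whenever $|a_k-b_k|\le h$ for $k\le n$, it follows that
$$\sum_{k\le n}\gamma_k\eta_k=\langle P_n,a\rangle\le\|b\|_n\prod_{k\le n}(1+\gamma_k^2)^{1/2}+h\prod_{k\le n}(1+|\gamma_k|).\tag{3}$$

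For i), let $\lambda=1/(M\sqrt e)$. Use $\gamma_k=\lambda\eta_k$ until the first time $t$ at which $\lambda^2\sum_{k\le t}\eta_k^2\ge1$. Shrink $\gamma_t$ toward zero so that $\sum_{k\le t}\gamma_k^2=1$, and use zero afterwards. Suppose that $t\le n$ and $\|a\|_n\le M$, and apply (3) with $b=a$ and $h=0$. The left side is at least $1/\lambda=M\sqrt e$, while the right side is strictly smaller. This contradiction proves i).

For ii), use $\gamma_k=D^{-1/2}\operatorname{sgn}\eta_k$ if $|\eta_k|\ge\epsilon$, and zero otherwise. At the time of a $D$th such error, (3) would give
$$3\le\epsilon\sqrt D\le\sqrt e+he^{\sqrt D}=\sqrt e+1,$$
which is false. After the last such error $Q_n$ no longer changes, which proves the final assertion. □

*Lemma 2:* Fix a realization of $\mathbf X$ contained in a compact set $K$. If $n_j\to\infty$, $u_j,v_j\in K$, and $d_{n_j}(u_j,v_j)>c$, then some $g\in\mathcal G_\infty$ satisfies $\limsup_j(g(u_j)-g(v_j))\ge c$.

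*Proof:* Choose $g_j\in\mathcal G_{n_j}$ with $g_j(u_j)-g_j(v_j)>c$. Since $|g_j(X_1)|\le1$, the Arzelà–Ascoli theorem gives a subsequence converging uniformly on $K$ to some $g$. Each constraint $\|g_j(\mathbf X)\|_n\le1$ passes to the limit. Extend $g$ to $\mathcal X$ by $\inf_{z\in K}(g(z)+\rho(\cdot,z))$. □

*Theorem 3:* For every totally bounded process, $d_{n-1}(X_n,X_n')\to0$ a.s.

*Proof:* Lévy's form of the Borel–Cantelli lemma [23, Sec. 12.15] states that, almost surely, events $E_n\in\mathcal H_n$ occur infinitely often if and only if $\sum\Pr(E_n|\mathcal H_{n-1})=\infty$. Hence, if the set $S_n$ is measurably determined by $X_1,\ldots,X_{n-1}$, then a.s.
$$X_n\in S_n\text{ eventually}\iff X_n'\in S_n\text{ eventually}.\tag{4}$$

Fix a countable dense subset of $\mathcal X$. Applying (4) to all finite unions of balls with rational radii and centers in this subset shows that $\{X_n'\}$ is a.s. totally bounded.

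Let $\mathcal D\subset\mathcal L$ be the countable family of finite minima $\min_j(q_j+\rho(\cdot,z_j))$, with $q_j$ rational and $z_j$ in the dense subset. On any compact set, each $g\in\mathcal L$ is a uniform limit of members of $\mathcal D$: take the $z_j$ to be a fine net and $q_j$ close to $g(z_j)$. For each $f\in\mathcal D$ and rational $\epsilon\in(0,1]$, run the predictor of Theorem 2 ii) on $f(\mathbf X)$, and apply (4) to $S_n=\{x:|f(x)-\hat a_n|<\epsilon\}$.

Fix a realization for which all these statements hold, and let $K$ be the compact closure of the two sequences. Suppose that $d_{n-1}(X_n,X_n')>5\epsilon$ infinitely often. By Lemma 2, some $g\in\mathcal G_\infty$ has $g(X_n)-g(X_n')>4\epsilon$ infinitely often.

Choose $f\in\mathcal D$ within $h$ of $g$ on $K$, where $h\le\epsilon$ is as in Theorem 2 ii). That theorem gives $X_n\in S_n$ eventually, and (4) gives the same for $X_n'$. Thus $|g(X_n)-g(X_n')|<2\epsilon+2h\le4\epsilon$ eventually, a contradiction. □

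Theorems 1 and 3 together give our main consistency result.

*Corollary 1:* Under (A1) and (A2), the estimator (2) is consistent for every totally bounded process.

## V. Rates of Convergence

A process may enter a new region at any time, so no rate for $R_n$ holds uniformly over processes. As in [15], we bound its time average.

*Theorem 4:* Let $s>0$. Suppose that for each $\delta\in(0,1]$ the space $\mathcal X$ has a partition into at most $A\delta^{-s}$ Borel cells of diameter at most $\delta$. Under (A1) and (A2), for every process and every $N\ge2$, the estimator (2) satisfies
$$\frac1N\sum_{n\le N}ER_n\le C\max(L,\sigma)^2\,N^{-2/(2+s)}\log^4N,$$
where $C$ depends only on $A$ and $s$.

*Proof:* Fix $\delta\in[1/N,1]$ and such a partition, with $J$ cells. The value of $C$ may change from line to line.

*Step 1: A finite cover.* We use Maurey's sampling argument [17]. Let $n\le N$ and $\|a\|_n\le1$. Draw $t=\lceil8\delta^{-2}\log4N\rceil$ pairs independently from the measure $\nu$ in (1). By Hoeffding's inequality, with probability at least $1/2$ the average of the $t$ sinusoids is within $\delta/2$ of $a_k$ for all $k\le n$. Rounding frequencies and phases to a grid of mesh $\delta/(4N)$ costs at most another $\delta/2$. Hence there is a fixed set $\mathcal B\subset\mathbb R^N$, with
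$$\log|\mathcal B|\le C\delta^{-2}\log^2N,$$
such that each such $a$ is within $\delta$ of some $b\in\mathcal B$ in its first $n$ coordinates.

*Step 2: Each member of $\mathcal G_n$ separates few past pairs.* Call a time $k$ *old* if the cells of $X_k$ and $X_k'$ have both been visited by $X_1,\ldots,X_{k-1}$. The process $\mathbf X$ enters a new cell at most $J$ times, and $X_k'$ has the same conditional law as $X_k$. So the expected number of times that are not old is at most $2J$.

Let $\tau(x)$ be the first time that $\mathbf X$ enters the cell of $x$. For $b\in\mathcal B$, call an old time $k\le N$ a *trial* if
$$|b_{\tau(X_k)}-b_{\tau(X_k')}|>6\delta.$$
Say that $b$ *passes* the trial if $|b_k-b_{\tau(X_k)}|\le3\delta$.

Being a trial is symmetric in $(X_k,X_k')$, and at most one of the two orderings passes. Given $\mathcal H_{k-1}$ and that $k$ is a trial, the probability of passing is therefore at most $1/2$. So $b$ passes its first $T$ trials with probability at most $2^{-T}$. Take $T=\lceil\log_2(N|\mathcal B|)\rceil$. On an event $\Omega$ of probability at least $1-1/N$, no $b$ does so.

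On $\Omega$, for every $n\le N$ and $g\in\mathcal G_n$,
$$\#\{\text{old }k\le n:|g(X_k)-g(X_k')|>10\delta\}<T.\tag{5}$$
Indeed, let $b$ approximate $g(\mathbf X)$ as in Step 1. Then $|g(x)-b_{\tau(x)}|\le2\delta$ on every cell visited by time $n$. Each time counted in (5) is thus a trial, and $b$ passes all its trials up to time $n$.

*Step 3: From past pairs to the next pair.* We combine the greedy spanner construction [1] with the counting argument used for eluder dimension [20]. Work on $\Omega$ and let $\ell=2\lceil\log_22J\rceil$. Call an old time $n\le N$ *bad* if $d_{n-1}(X_n,X_n')>12\ell\delta$.

Maintain $T$ graphs whose vertices are the cells, initially without edges. At each bad time $n$, join the cells of $X_n$ and $X_n'$ in one graph in which their distance exceeds $\ell$.

Such a graph exists. Otherwise all $T$ graphs contain a connecting path of length at most $\ell$, and these paths use disjoint sets of earlier times. For each $g\in\mathcal G_{n-1}$, (5) shows that one path uses only times $k$ with $|g(X_k)-g(X_k')|\le10\delta$. Summing over its edges and cells gives
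$$|g(X_n)-g(X_n')|\le10\ell\delta+(\ell+1)\delta\le12\ell\delta,$$
so $n$ is not bad.

By construction, each graph is simple and has no cycle of length at most $\ell$. If one had more than $2J$ edges, deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. A ball of radius $\ell/2$ in it would contain at least $2^{\ell/2}>J$ vertices. Hence there are at most $2JT$ bad times.

*Step 4: Summation.* Choose $\Lambda\le C\log N$ such that $12\ell\le\Lambda$ for all the values of $\delta$ considered, and write $D_n=d_{n-1}(X_n,X_n')$. We have shown that
$$E\,\#\{n\le N:D_n>\Lambda\delta\}\le2JT+2J+1\le C\delta^{-s-2}\log^2N.$$
Let $\delta_j=2^{-j}$, and let $j_0$ be the largest $j$ with $\delta_j\ge N^{-1/(2+s)}$. Since $D_n\le1\le\Lambda$,
$$D_n^2\le\Lambda^2\delta_{j_0}^2+\sum_{j=1}^{j_0}4\Lambda^2\delta_j^2\,1\{D_n>\Lambda\delta_j\}.$$
It follows that $\sum_{n\le N}ED_n^2\le CN^{s/(2+s)}\log^4N$. Theorem 1 completes the proof. □

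The exponent is optimal. For an i.i.d. uniform design on $[0,1]^s$ in white Gaussian noise, a better exponent would let $\int\hat\Delta_n(u,v)\,dv+n^{-1}\sum Y_k$ beat the minimax rate $n^{-2/(2+s)}$ for Lipschitz regression [22].

For a slope there is no logarithmic loss. Let $X_k\in[0,1]$ and $m(x)=\alpha+\theta x$. Once the $X_k$ are not all equal, put $\hat\theta_n=\sum w_kY_k$, where $w$ minimizes $G(w)$ subject to $\sum w_k=0$ and $\sum w_kX_k=1$. Let
$$V_n=\sum_{k\le n}\operatorname{Var}(X_k\,|\,X_1,\ldots,X_{k-1}).$$

*Theorem 5:* Under (A1), for every process in $[0,1]$, almost surely on $\{V_n\to\infty\}$,
$$\limsup_{n\to\infty}V_n\,E\big[\,|\hat\theta_n-\theta|^2\,\big|\,\mathbf X\big]\le e\sigma^2.$$

*Proof:* Let $\kappa_n=\min_c\|\mathbf X-c\|_n$. By duality the minimal gain is $1/\kappa_n$, so the risk is at most $\sigma^2/\kappa_n^2$.

Fix $\beta>1$ and choose $t>0$ with $\zeta=\beta(1-e^{-t})-t>0$. For integers $M\ge1$ and $|c|\le M+1$, run the predictor of Theorem 2 i) on $\mathbf X-c$. Add $c$ to its output and clip to $[0,1]$, obtaining $\hat X_k$.

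The variable $Z_k=(X_k-\hat X_k)^2$ lies in $[0,1]$ and has conditional mean at least $V_k-V_{k-1}$. Since $e^{-tZ_k}\le1-(1-e^{-t})Z_k$, the process
$$\exp\Big((1-e^{-t})V_n-t\sum_{k\le n}Z_k\Big)$$
is a nonnegative supermartingale. Its maximal inequality and Theorem 2 i) give
$$\Pr\big(\exists n:\ \|\mathbf X-c\|_n\le M,\ V_n\ge\beta eM^2\big)\le\exp(-\zeta eM^2).$$
These bounds are summable over $(M,c)$. So a.s. there is an $M_0$ such that none of these events occurs with $M\ge M_0$.

Rounding the minimizer in $\kappa_n$ to an integer raises the norm by at most one. Also, $\|\mathbf X-c\|_n\le M$ forces $|c|\le M+1$. Therefore $V_n<\beta e\max(M_0,\kappa_n+2)^2$ for all $n$. Let $n\to\infty$ and then $\beta\downarrow1$. □

For an i.i.d. design in white Gaussian noise, least squares has variance asymptotic to $\sigma^2/V_n$. Theorem 5 matches this benchmark within a factor $e$ when both processes are arbitrary. For binary treatments with unknown, history-dependent probabilities $q_k$, it gives consistency whenever $\sum q_k(1-q_k)=\infty$. It gives the root-$n$ rate when the $q_k$ stay away from 0 and 1.

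## VI. An Estimator of the Regression Function Itself

To identify the level of $m$, we add a law of large numbers.

(A3) $E\big[\,|\bar\xi_n|^2\,\big|\,\mathbf X\big]\to0$ a.s., where $\bar\xi_n=n^{-1}\sum_{k\le n}\xi_k$.

Define $\hat m_n(u)=n^{-1}\sum_{k\le n}\big(Y_k+\hat\Delta_n(u,X_k)\big)$. By Theorem 1, its conditional root mean squared error is at most
$$E\big[\,|\bar\xi_n|^2\,\big|\,\mathbf X\big]^{1/2}+\frac{\max(L,\sigma)}n\sum_{k\le n}d_n(u,X_k).\tag{6}$$
This one estimator meets the criterion of [16] on every sequence where that is possible for all such noises.

*Theorem 6:* For a totally bounded deterministic design $\mathbf x$, the following are equivalent.

i) $E|\hat m_n(x_{n+1})-m(x_{n+1})|^2\to0$ whenever (A1)–(A3) hold.

ii) For each centered stationary Gaussian noise satisfying (A3), some estimator has this property for all real Lipschitz $m$. The estimator may depend on $\mathbf x$ and on the noise law.

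iii) For every real Lipschitz $g$ with $\|g(\mathbf x)\|_*<\infty$, the sequence $g(x_n)$ converges.

If $\mathbf x$ takes finitely many values, they are also equivalent to:

iv) For every set $S$, if $1\{x_n\in S\}$ is eventually periodic, then it is eventually constant.

*Proof:* Clearly i) implies ii).

Assume ii), and scale $g$ so that $g(\mathbf x)$ has the form (1). Deleting the part of $\nu$ on $\{\omega=0\}$ subtracts a constant $c$ from $g(\mathbf x)$. The Gaussian noise associated with the remaining measure satisfies (A3), by dominated convergence. Lemma 1 applied to $m=\pm(g-c)$ now forces $g(x_{n+1})\to c$. This proves iii).

Assume iii). Then $d_n(x_j,x_k)\to0$ as $n,j,k\to\infty$, since otherwise Lemma 2 gives $g\in\mathcal G_\infty$ for which $g(\mathbf x)$ is not Cauchy. As $d_n\le1$, the bound (6) tends to zero at $u=x_{n+1}$. This proves i).

Now let $\mathbf x$ take finitely many values. Every function on these values has a Lipschitz extension. An eventually periodic sequence is a finite sum of sinusoids plus a finitely supported sequence, so it has finite norm. Thus iii) implies iv).

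Conversely, let $a=g(\mathbf x)$ be scaled so that $\|a\|_*\le1$. Apply Theorem 2 ii) with $\epsilon$ less than half of each gap between values of $a$. For large $n$, the term $a_n$ is the unique value nearest to $\hat a_n$. It is therefore a fixed function of a fixed number of preceding terms, and so $a$ is eventually periodic. Applying iv) to its level sets shows that $a$ is eventually constant. □

The periodicity of finite-valued Fourier–Stieltjes sequences is Helson's theorem [13], recovered here from Theorem 2. By Theorem 6, any binary schedule that is not eventually periodic identifies both values of $m$, without randomization or mixing.

For random designs, a small amount of exploration suffices.

*Corollary 2:* Let $\mathcal X$ be compact and let $\mu$ be a probability measure with full support. Suppose that $p_n\ge\beta_n\mu$, where $\beta_n\ge0$ is a function of $X_1,\ldots,X_{n-1}$ and $\sum\beta_n=\infty$ a.s. Under (A1)–(A3),
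$$\sup_uE\big[\,|\hat m_n(u)-m(u)|^2\,\big|\,\mathbf X\big]\to0\quad\text{a.s.}$$

*Proof:* Write $\operatorname{osc}f=\max f-\min f$, and let $\mathcal D$ be as in the proof of Theorem 3. For $f\in\mathcal D$, full support gives $\inf_t\mu\{|f-t|\ge\operatorname{osc}f/3\}>0$. By Lévy's lemma, a.s.
$$\limsup_n|f(X_n)-f(X_n')|\ge\operatorname{osc}f/3$$
for all $f\in\mathcal D$, and hence for all $f\in\mathcal L$. Theorem 3 then shows that $\mathcal G_\infty$ contains only constants. Lemma 2 gives $\sup_{u,v}d_n(u,v)\to0$, and (6) finishes the proof. □

## VII. Remarks

The target $m(X_n)$ of [16] cannot be retained for all designs. Let $c(k)$ be the covariance of a centered stationary Gaussian noise with $c(0)=1$. If $c(k)\to0$, the variance of an average of $j$ distinct noise terms tends to zero uniformly as $j\to\infty$ [4], and the proof in [16] still applies. Otherwise take $x_k=c(k)$ and $m(x)=\pm x$. By Lemma 1, no estimator of $m(x_n)$ is consistent. This includes every ergodic Gaussian noise that is not mixing.

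Assumption (A2) is stronger than the continuity used in [16], but under (A1) continuity alone is not enough. To see this, let $\mathcal X=\{0,1,1/2,1/3,\ldots\}$, and let $\pi$ map finite binary strings injectively into $\{1/2,1/3,\ldots\}$. A binary sequence $s$ supported on the powers of 3 defines a design: $x_n=1$ if $s_n=1$, and $x_n=\pi(s_1\ldots s_{n-1})$ otherwise. For $0<h\le1/2$, consider Drury's averaged Riesz product [9],
$$\frac1{2\pi h}\int_0^{2\pi}e^{-it}\prod_{n:s_n=1}\big(1+2h\cos(n\omega+t)\big)\,dt.$$
Its Fourier coefficients satisfy $b_k=1$ where $s_k=1$, $|b_k|\le h^2$ elsewhere, and $\|b\|_*\le1/h$.

Suppose an estimator were consistent for all processes, all continuous $m$, and all noise satisfying (A1). Take any finite string of pairs $(s_k,y_k)$. Continue $s$ by fair coin tosses at the powers of 3, and continue $y$ by $b$. These data satisfy (A1) with $m=0$. So some finite continuation ends just before a power of 3, say $n$, with
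$$|\hat\Delta_{n-1}(1,\pi(s_1\ldots s_{n-1}))|<1/4.$$
Build a new process that follows this continuation deterministically, tosses a fair coin for $s_n$, sets $y_n=s_n$, and repeats with $h$ halved. Put $m(x_k)=y_k$ at all points that can occur, and $m=0$ elsewhere. This is well defined, since $y_k=1$ when $x_k=1$ and every other point encodes its history. It is continuous, since each stage involves finitely many points and $h\to0$. With zero noise, the estimator errs by at least $3/4$ whenever $X_n=1\ne X_n'$. This happens infinitely often, a contradiction.

Like the independence assumption of [16], (A1) conditions on the whole design. Designs that react to past responses are therefore not covered in general. We do not know whether the logarithms in Theorem 4 can be removed, or whether $e$ is the best constant in Theorems 2 and 5.
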